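# Tight Sample Complexity of Composite Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We give matching upper and lower bounds for learning the parameters of general Conditional Random Fields by composite likelihood, in the setting of Bradley and Guestrin [3]. Suppose there are $r$ parameters, each likelihood component involves at most $s$ of them, and each component's Hessian has eigenvalues at least $C$. With bounded overlap between components and constant confidence, the worst-case number of samples needed for $L_1$ error $\eta r$ is

$$\Theta\Big(\frac1C\Big[\frac1{\eta^2}+\frac s\eta+s\log r\Big]\Big)\ \text{(joint optimization)},\qquad \Theta\Big(\frac1C\Big[\frac1{\eta^2}+\frac s{\sqrt\eta}+s\log r\Big]\Big)\ \text{(disjoint optimization)}.$$

The joint lower bound assumes $r\ge s^2/4$. The earlier bound scaled as $C^{-2}\eta^{-2}\log r$ and took effect only after about $r^4/C^4$ samples. It follows that joint optimization can need polynomially more samples than disjoint optimization. It also follows that maximum likelihood reaches the minimax rate at about $r^{4/3}/C$ samples, and no sooner in the worst case.

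## 1 Introduction

Conditional Random Fields (CRFs) [12] describe how a collection of dependent outputs is distributed given an input. Fitting them by *maximum likelihood estimation (MLE)* requires a partition function which is usually intractable. *Maximum composite likelihood estimation (MCLE)* [15], of which pseudolikelihood [2] is a special case, fits the conditional distributions of tractable blocks of variables instead. We ask how many samples this requires.

Bradley and Guestrin [3] gave probably approximately correct (PAC) bounds for MCLE from two assumptions: the features are bounded, and the Hessians of the likelihood components are nonsingular at the target. We keep these assumptions and replace their bounds with tight ones. The dependence on the inverse eigenvalue drops from quadratic to linear, and the logarithm of the dimension becomes additive. The guarantee also starts much earlier, at a sample size nearly linear in the size of one component.

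The tight bounds contain a term which the classical asymptotic theory does not see. This term depends on whether the components are optimized together or fitted separately and averaged. The bounds of [3] favored joint optimization. We prove that in the worst case the order is reversed.

The upper bounds come from one lemma, which compares the empirical loss with its value after a single Newton step from the target. The lower bounds come from four explicit families of CRFs, one for each kind of term.

## 2 Related Work

The closest work is [3], which built on the Ising model analysis of [21]. Section 4 compares the bounds in detail. Asymptotic variances of composite likelihood estimators are studied in [13, 14], and [16] uses them to compare joint optimization with combinations of local estimates.

For general convex losses, sharp finite-sample rates are available through self-concordance [1, 18, 20]. For MLE with bounded features, that approach gives our leading term once $n\gtrsim r^2/C$. Likewise, the logistic regression bounds of [8] require leverage at most about $1/r$. Our single-component analysis needs leverage about $1/\log r$ for its error bound, and about $r^{-1/3}$ for the leading term to dominate. Nearly linear sample sizes are known under further assumptions on the design [4, 20]. The design-free bounds of [5] concern likelihood ratios rather than parameter error. Leverage conditions for robust linear regression go back to [17, 24].

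Other work obtains guarantees from sparsity or bounded interaction strength [7, 10, 21], or from functional inequalities for a Gibbs sampler [7, 11, 13]. Those results can be stronger where their assumptions hold. We make none of these assumptions.

Several of our ingredients are classical. Writing a likelihood as a KL divergence from a distribution with matching moments is standard in information geometry [6]. Lower bounds on the loss which grow first quadratically and then linearly are familiar from self-concordance [1]. Our hard instances use Assouad's method [23], coupon collecting, and the incidental parameter bias of Neyman and Scott [19].

## 3 Learning CRF Parameters

A log-linear CRF has density
$$P_\theta(Y|X)\propto\exp\big(\theta^T\phi(Y,X)\big),\qquad\theta\in\mathbb R^r,$$
where the variables are discrete or real-valued. We observe $n$ i.i.d. samples from $P(X)P_{\theta^*}(Y|X)$. The features are bounded, and we rescale them so that each $\phi_t$ takes values in an interval of length 1.

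Let $\mathcal A=\{A_i\}$ be a collection of blocks of output variables, called *components*. Component $i$ has empirical loss
$$\hat\ell_i(\theta)=-\frac1n\sum_{j=1}^n\log P_\theta\big(Y^{(j)}_{A_i}\,\big|\,Y^{(j)}_{\setminus A_i},X^{(j)}\big).$$
This depends only on $\theta_{S_i}$, where $S_i$ indexes the features with an argument in $Y_{A_i}$. We assume that the sets $S_i$ are nonempty and cover all parameters.

*Joint MCLE* minimizes $\sum_i\hat\ell_i(\theta)+\lambda\|\theta\|_p$, with $p\in\{1,2\}$. *Disjoint MCLE* minimizes each $\hat\ell_i$ separately, without regularization, and averages the estimates of each coordinate. MLE is the case of one component containing all of $Y$, with $\lambda=0$.

Our bounds use the following quantities.

- $r_i=|S_i|$ and $s=\max_ir_i$.
- $M_t=|\{i:t\in S_i\}|$ and $M=\max_tM_t$. Note that $|\mathcal A|\le\sum_ir_i\le Mr$.
- $C_i$ is the least eigenvalue of the $r_i\times r_i$ matrix $\mathbf E\nabla^2\hat\ell_i(\theta^*)$. We assume $C=\min_iC_i>0$.
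- $\rho_t=\sum_{i:t\in S_i}C_i$, $\ \rho=\min_t\rho_t$, and $\bar\rho=\rho/M$.

In [3], $M$, $C$ and $\rho$ are called $M_{max}$, $C_{min}$ and $\rho_{min}$. For a failure probability $\delta\in(0,1)$, put
$$L=\log\frac e\delta,\qquad\kappa=1+\frac{|\mathcal A|L}{Mr}\le2L.$$
The letter $K$ denotes a universal constant which may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 4 Sample Complexity Bounds

All of our PAC bounds hold once
$$n\ \ge\ 2^{12}\,\frac sC\,\log\frac{eMr}\delta.\tag{1}$$
Existence of the estimate is part of each conclusion, and each bound holds for every minimizer. Proofs are in the appendix.

### 4.1 Parameter Estimation: MLE

We begin with a single component, for which $s=r$, $M=1$ and $\kappa=1+L/r$.

**Theorem 4.1. (MLE PAC bound)** *If (1) holds, then with probability at least $1-\delta$ the MLE satisfies*
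$$\frac{\|\hat\theta-\theta^*\|_1}r\le\frac{\|\hat\theta-\theta^*\|_2}{\sqrt r}\le K\left[\sqrt{\frac\kappa{Cn}}+\kappa L\Big(\frac r{Cn}\Big)^2\right].$$

For constant $\delta$, the first term dominates exactly when $n\gtrsim r^{4/3}/C$. Section 5 shows that the second term is necessary.

### 4.2 Parameter Estimation: MCLE

Our main upper bound places no restriction on how the components overlap or interact.

**Theorem 4.2. (Joint MCLE PAC bound)** *If (1) holds and $0\le\lambda\le\rho/(128s)$, then with probability at least $1-\delta$ joint MCLE satisfies*
$$\frac{\|\hat\theta-\theta^*\|_1}r\le K\left[\sqrt{\frac\kappa{\bar\rho n}}+\frac{\kappa s}{\bar\rho n}+\frac\lambda\rho\right].$$

Making each term at most $\eta/(3K)$ gives a sample size.

**Corollary 4.3. (Joint MCLE sample complexity)** *Let $0\le\lambda\le\rho\min\{\eta,1/s\}/K$. Joint MCLE has $L_1$ error at most $\eta r$ with probability at least $1-\delta$ whenever*
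$$n\ge K\left[\frac\kappa{\bar\rho}\Big(\frac1{\eta^2}+\frac s\eta\Big)+\frac sC\log\frac{eMr}\delta\right].\tag{2}$$

Under a side condition on $|\mathcal A|$, Corollary 4.4 of [3] gives the sample size $2^9\bar\rho^{-2}\eta^{-2}\log(4r/\delta)$. It is derived from their Theorem 4.3, whose probability bound is informative only when $n\gtrsim r^4/\bar\rho^4$. The derivation therefore covers $\eta\lesssim\bar\rho/r^2$.

In that range, $s/\eta$ is dominated by $1/\eta^2$. For constant $\delta$, the leading term of (2) then saves a factor of order $\bar\rho^{-1}\log r$. The regularization prescribed in [3] is at most $\rho/(256r^2)$, because $C\le\rho\le M/4$, so Theorem 4.2 covers their estimator.

Our bound also holds for all larger $\eta$. At fixed $\eta$, it gives $O(\log r)$ samples when $s$, $M$ and $C$ are constant. Theorem 5.1(a) shows that no estimator achieves this without a restriction on $s$.

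### 4.3 Loss Reduction

Parameter error controls the excess log loss. With $u=\hat\theta-\theta^*$, the excess equals
$$\mathbf E_X\log\mathbf E_{\theta^*}\big[e^{u^T(\phi-\mathbf E_{\theta^*}[\phi|X])}\,\big|\,X\big].$$
Since $u^T\phi$ ranges over an interval of length at most $\|u\|_1$, Hoeffding's lemma bounds this by $\|u\|_1^2/8$. Each of our PAC bounds thus gives a log loss bound. We do not claim that these are tight.

### 4.4 Disjoint vs. Joint Optimization

Let $\nu=M/\min_tM_t$. For pseudolikelihood on a pairwise model, $\nu\le2$.

**Theorem 4.4. (Disjoint MCLE PAC bound)** *If (1) holds, then with probability at least $1-\delta$ disjoint MCLE satisfies*
$$\frac{\|\hat\theta-\theta^*\|_1}r\le K\left[\sqrt{\frac{\nu\kappa}{Cn}}+\nu\kappa L\Big(\frac s{Cn}\Big)^2\right].$$

**Corollary 4.5. (Disjoint MCLE sample complexity)** *Disjoint MCLE has $L_1$ error at most $\eta r$ with probability at least $1-\delta$ whenever*
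$$n\ge\frac KC\left[\frac{\nu\kappa}{\eta^2}+s\sqrt{\frac{\nu\kappa L}\eta}+s\log\frac{eMr}\delta\right].$$

By comparison, Theorem 4.7 of [3] scales as $|\mathcal A|^2C^{-2}\eta^{-2}$, up to a logarithm.

## 5 Tightness of the Bounds

A *problem* consists of a CRF, a target $\theta^*$, an input distribution, and components which partition $Y$. Let $\mathcal P(r,s,C)$ be the class of problems with $r$ parameters, $M\le2$, all $r_i\le s$, and all $C_i\ge C$. An estimator knows everything about the problem except $\theta^*$. It *fails* if it is undefined or its $L_1$ error exceeds $\eta r$. In this section MCLE is unregularized.

**Theorem 5.1. (Lower bounds)** *There is a universal $c_0>0$ such that the following holds for $r\ge s\ge1/c_0$ and $C,\eta\in(0,c_0]$. In each case below, the estimator fails with probability at least $1/4$ on some problem in $\mathcal P(r,s,C)$:*

*(a) any estimator, if $Cn\le c_0\max\{\eta^{-2},\,s\log r\}$;*

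*(b) disjoint or joint MCLE, if $Cn\le c_0s/\sqrt\eta$;*

*(c) joint MCLE, if $r\ge s^2/4$ and $Cn\le c_0s/\eta$.*

*When $s=r$, the problems in (a) and (b) can be taken to have a single component.*

Define the sample complexity of an estimator as the least sample size from which onward it fails with probability at most $1/5$ on every problem in the class. Theorem 5.1 and Corollaries 4.3 and 4.5 determine it.

**Corollary 5.2. (Tight sample complexity)** *For $r,s,C,\eta$ as in Theorem 5.1,*
$$n_{\rm joint}\asymp\frac1C\Big[\frac1{\eta^2}+\frac s\eta+s\log r\Big]\quad(r\ge s^2/4),\qquad n_{\rm disjoint}\asymp\frac1C\Big[\frac1{\eta^2}+\frac s{\sqrt\eta}+s\log r\Big].$$
*The second formula with $s=r$ is the sample complexity of MLE over single-component problems.*

Joint MCLE is therefore minimax optimal up to constants when $\eta\lesssim1/s$. Disjoint MCLE is optimal on the larger range $\eta\lesssim s^{-2/3}$. At $r=s^2$ and $\eta=s^{-2/3}$, the two methods need about $s^{5/3}/C$ and $s^{4/3}/C$ samples, respectively.

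The factor $M$ in $\bar\rho=\rho/M$ is also necessary. Listing each component $k$ times multiplies both $\rho$ and $M$ by $k$ and leaves the estimate unchanged.

Parts (b) and (c) share a mechanism. Some direction in parameter space gets most of its curvature from a few samples. The loss on those samples grows only linearly, so a steady pull from the other samples can move the estimate far. In (b), the pull is the bias from estimating other parameters. In (c), it comes from many components with correlated scores, which joint optimization adds together.

## 6 Discussion

Bounded features and nonsingular Hessians suffice for composite likelihood to work from about $(s/C)\log r$ samples onward. We determined its worst-case error from that point on, for both ways of optimizing it.

The lower bounds are worst-case statements at constant confidence, and two of the constructions use very large parameters. They are consistent with the experiments of [3], in which joint optimization performed better. We have not determined the exact rate of joint MCLE when $r\ll s^2$. Nor do we settle whether some other estimator attains the bound of Theorem 5.1(a) for every $\eta$.

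## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 4:384–414, 2010.

[2] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24(3):179–195, 1975.

[3] J. K. Bradley and C. Guestrin. Sample complexity of composite likelihood. In *AISTATS*, 2012.

[4] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

[5] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1):146–158, 1975.

[7] C. Daskalakis, V. Kandiros, and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008.

[8] K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In *ICML*, 2021.

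[9] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3):1060–1077, 2005.

[10] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[11] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. arXiv:2210.00726.

[12] J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*, 2001.

[13] Y. Li, A. Kirchmeyer, A. Mehta, Y. Qin, B. Dadachev, K. Papineni, S. Kumar, and A. Risteski. Promises and pitfalls of generative masked language modeling. arXiv:2407.21046.

[14] P. Liang and M. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *ICML*, 2008.

[15] B. Lindsay. Composite likelihood methods. *Contemporary Mathematics*, 80:221–239, 1988.

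[16] Q. Liu and A. Ihler. Distributed parameter estimation via pseudo-likelihood. In *ICML*, 2012.

[17] E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.*, 17(1):382–400, 1989.

[18] U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In *COLT*, 2019.

[19] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32, 1948.

[20] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838.

[21] P. Ravikumar, M. Wainwright, and J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 38(3):1287–1319, 2010.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

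[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] V. J. Yohai and R. A. Maronna. Asymptotic behavior of M-estimators for the linear model. *Ann. Statist.*, 7(2):258–268, 1979.

## 7 Appendix: Proofs

### 7.1 Losses and Basic Inequalities

Let $\omega(x)=e^x-1-x$, and for $a>0$ let $\Phi_a(x)=x^2/(2+a|x|)$. Then
$$\Phi_1(x)\le\omega(x)\le\omega(|x|).$$
For $x<0$, the first inequality is equivalent to $\tanh(|x|/2)\le|x|/2$. The power series gives $\omega(x)\le x^2$ for $|x|\le1$, and $\omega(\beta x)\le\beta^2\omega(x)$ for $x\ge0$ and $\beta\in[0,1]$. The function $\Phi_a$ increases with $|x|$ and satisfies
$$\Phi_a(x+y)\le2\Phi_a(x)+2\Phi_a(y),\qquad|x|\le\sqrt{2\Phi_a(x)}+a\Phi_a(x).\tag{3}$$

We use two published inequalities.

*Matrix Chernoff bound* [22, Theorem 1.1]. Let $H$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\mathbf EH\succeq\mu I$. Then $H\succeq(\mu/2)I$ except with probability $de^{-\mu/(8b)}$.

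*Klein–Rio inequality* [9, Theorem 1.1], applied to linear functionals. Let $z$ be a sum of independent centered vectors of Euclidean norm at most $b$, with $\operatorname{Cov}z=I$. Then for $y\ge0$,
$$P\big[\|z\|_2\ge\mathbf E\|z\|_2+y\big]\le\exp\Big(-\frac{y^2}{2+4b\,\mathbf E\|z\|_2+3by}\Big).$$

Now fix a component $i$ and write $d=r_i$. Let $\mathcal D=(Y^{(j)}_{\setminus A_i},X^{(j)})_{j\le n}$. Given $\mathcal D$, the blocks $Y_{A_i}^{(j)}$ are independent. Call their laws $p_j$. We write $\mathbf E_j$ for integration over a dummy variable $y\sim p_j$, with all data held fixed.

Let $\xi_j(y)\in[-1,1]^d$ be $\phi_{S_i}(y,Y^{(j)}_{\setminus A_i},X^{(j)})$ minus its $p_j$-mean. Define
$$g=\sum_j\xi_j(Y^{(j)}_{A_i}),\qquad H=\sum_j\mathbf E_j\xi_j\xi_j^T,\qquad\tau=\frac{2d}{nC_i}.$$
For a perturbation $u\in\mathbb R^d$ of the coordinates in $S_i$,
$$F(u):=n\big[\hat\ell_i(\theta^*+u)-\hat\ell_i(\theta^*)\big]=\sum_j\log\mathbf E_je^{u^T\xi_j}-u^Tg.$$

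Let $\mathcal E$ be the event $H\succeq(nC_i/2)I$, which depends only on $\mathcal D$. On $\mathcal E$,
$$x^TH^{-1}x\le\tau\quad\text{for all }x\in[-1,1]^d.\tag{4}$$
Write $\|u\|_H^2=u^THu$. On $\mathcal E$, define the Newton step $u_0=H^{-1}g$ and the functions $v_j=u_0^T\xi_j$. Let $\tilde v_j$ be $v_j$ clipped to $[-\frac14,\frac14]$, and set
$$Q=\|u_0\|_H^2=\sum_j\mathbf E_jv_j^2,\qquad R=\sum_j\mathbf E_j\tilde v_j^4,\qquad T=\sum_j\mathbf E_j\,\omega\big(4|v_j-\tilde v_j|\big).$$
Note that $R\le Q/16$. We add a subscript $i$ to these objects when several components are involved.

### 7.2 Analysis of One Component

The first lemma is deterministic. It shows that the loss at $u_0$ exceeds the minimum by at most a constant times $R+1$, and that the loss grows away from $u_0$.

**Lemma 7.1.** *Suppose that $\mathcal E$ holds, $\tau\le1/128$ and $T\le1$. Write $\Phi=\Phi_{\sqrt\tau}$. Then for all $u\in\mathbb R^d$,*
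$$F(u)-F(u_0)\ge\tfrac1{16}\Phi(\|u-u_0\|_H)-64R-3,\tag{5}$$
$$F(u)\ge\tfrac1{32}\Phi(\|u\|_H)-6Q-3.\tag{6}$$

**Proof.** Put $w=u-u_0$ and $x_j=v_j-\tilde v_j$.

*Matching moments.* Let $b_j=\tilde v_j-\mathbf E_j\tilde v_j$. Since $b_j$ is centered and $|b_j|\le\frac12$, the measure $q_j=(1+b_j)p_j$ is a probability distribution. As $\xi_j$ is centered,
$$g=Hu_0=\sum_j\mathbf E_j[v_j\xi_j]=\sum_j\mathbf E_{q_j}\xi_j+g',\qquad g'=\sum_j\mathbf E_j[x_j\xi_j].$$
Cauchy–Schwarz and $\omega(4|x|)\ge8x^2$ give $|w^Tg'|\le\|w\|_H\sqrt{T/8}\le\|w\|_H/\sqrt8$.

Let $p_{j,u}\propto e^{u^T\xi_j}p_j$ and $D(u)=\sum_j\mathrm{KL}(q_j\|p_{j,u})$. Expanding the divergences gives $F(u)=D(u)-D(0)-u^Tg'$. Hence
$$F(u)-F(u_0)\ge D(u)-D(u_0)-\|w\|_H/\sqrt8.\tag{7}$$

Put $\zeta_j=v_j-\log(1+b_j)$. The density of $p_{j,u}$ with respect to $q_j$ is proportional to $\exp(w^T\xi_j+\zeta_j)$. Therefore
$$\mathrm{KL}(q_j\|p_{j,u})=\min_{\psi\in\mathbb R}\mathbf E_{q_j}\,\omega(w^T\xi_j+\zeta_j-\psi),\tag{8}$$
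with the minimum attained when $\psi$ is the log normalizing constant.

*Upper bound on $D(u_0)$.* We have $v_j-b_j=x_j-\mathbf E_jx_j$ and $|b_j-\log(1+b_j)|\le b_j^2$. Thus $|\zeta_j|\le|x_j|+\mathbf E_j|x_j|+b_j^2$, and convexity gives
$$\omega(|\zeta_j|)\le\tfrac14\omega(4|x_j|)+\tfrac14\omega(4\mathbf E_j|x_j|)+\tfrac12\omega(2b_j^2).$$
Apply Jensen's inequality to the middle term. For the last, use $\omega(2b_j^2)\le4b_j^4$ and $\mathbf E_jb_j^4\le16\mathbf E_j\tilde v_j^4$. This yields
$$\Omega:=\sum_j\mathbf E_j\omega(|\zeta_j|)\le T/2+32R.$$
Taking $w=0$ and $\psi=0$ in (8) gives $D(u_0)\le\frac32\Omega$.

*Lower bound on $D(u)$.* Let $\xi_j'$ be an independent copy of $\xi_j$ under $p_j$. For every $\psi$, the bound $q_j\ge p_j/2$ and two uses of (3) give
$$\begin{aligned}\mathbf E_{q_j}\omega(w^T\xi_j+\zeta_j-\psi)&\ge\tfrac14\mathbf E_j\Phi_1(w^T\xi_j-\psi)-\tfrac12\mathbf E_j\Phi_1(\zeta_j)\\&\ge\tfrac1{16}\mathbf E_j\Phi_1\big(w^T(\xi_j-\xi_j')\big)-\tfrac12\mathbf E_j\omega(|\zeta_j|).\end{aligned}$$
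Each feature has range at most 1, so $\xi_j-\xi_j'\in[-1,1]^d$. By (4), $|w^T(\xi_j-\xi_j')|\le\sqrt\tau\|w\|_H$. The second moments of these variables sum to $2\|w\|_H^2$. Consequently
$$D(u)\ge\tfrac18\Phi(\|w\|_H)-\tfrac12\Omega.$$

*Conclusion.* Let $z=\Phi(\|w\|_H)$. By (3) and $\tau\le1/128$,
$$\|w\|_H/\sqrt8\le\sqrt z/2+z/32\le z/16+2.$$
Substituting the three bounds into (7) gives $F(u)-F(u_0)\ge z/16-2\Omega-2$, which implies (5).

Jensen's inequality gives $F(u_0)\ge-u_0^Tg=-Q$. Also $64R\le4Q$, and $\Phi(\|u\|_H)\le2z+Q$ by (3). Together with (5), these imply (6). ∎

The second lemma controls $Q$, $R$ and $T$. It uses no independence between components.

**Lemma 7.2.** *If (1) holds, then all $\tau_i\le2^{-11}$. Moreover, with probability at least $1-\delta$, all events $\mathcal E_i$ hold, all $T_i\le1$, and*
$$\sum_i(Q_i+1)\le K\kappa Mr,\qquad\sum_iR_i/\tau_i\le KL\kappa Mr.$$

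**Proof.** Condition (1) gives $1/\tau_i\ge2^{11}\log(eMr/\delta)$. Fix a component. Each summand of $H$ has trace at most $d/4$, so the matrix Chernoff bound gives $P[\mathcal E^c]\le de^{-1/\tau}$.

Condition on a value of $\mathcal D$ in $\mathcal E$. Fix $j$ and $y$, and let $\sigma^2=\xi_j(y)^TH^{-1}\xi_j(y)$. Then $\sigma^2\le\tau$ and $\sum_j\mathbf E_j\sigma^2=d$. Points with $\sigma=0$ contribute nothing below, so write $v_j(y)=\sigma W$.

The variable $W$ has variance 1. It is a sum of independent centered terms, each bounded by $\sqrt\tau$ because of (4). Using $\omega(x)\le x^2$ on $[-1,1]$, we obtain
$$\mathbf E\big[e^{k|W|}\,\big|\,\mathcal D\big]\le2e^{k^2}\qquad(0\le k\le\tau^{-1/2}).\tag{9}$$

*Bound on $T$.* Take $k=1/(8\sqrt\tau)$. Then $2k\sigma\le\frac14$ and $4\sigma/k\le1$, so
$$\omega\big(4(|v_j|-\tfrac14)_+\big)\le\omega\Big(\frac{4\sigma}k\,k(|W|-2k)_+\Big)\le\frac{16\sigma^2}{k^2}e^{k|W|-2k^2}.$$
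Since $k^2\ge32$, (9) bounds the conditional mean of this by $\sigma^2e^{-k^2}$. Integrating over $y$, summing over $j$, and using Markov's inequality gives $P[T>1|\mathcal D]\le de^{-1/(64\tau)}$.

*Bound on $R$.* Splitting according to whether $|W|\le5\sqrt L$ gives
$$R/\tau\le25LQ+R',\qquad R'=\sum_j\mathbf E_j\big[\sigma^2W^4\mathbf 1\{|W|>5\sqrt L\}\big].$$
We have $W^4\le24e^{\sqrt L|W|}$, and the indicator is at most $e^{\sqrt L|W|-5L}$. Thus (9) with $k=2\sqrt L$ gives $\mathbf E[R'|\mathcal D]\le48de^{-L}\le18d\delta$.

*Bound on $Q$.* Apply the Klein–Rio inequality to $z=H^{-1/2}g$, with $b=\sqrt\tau$ and $\mathbf E\|z\|_2\le\sqrt d$. Except with conditional probability $e^{-x}$,
$$\sqrt Q\le\sqrt d+\sqrt{(2+4\sqrt{\tau d})x}+3\sqrt\tau x\le2\sqrt d+\sqrt{2x}+4\sqrt\tau x.$$
It follows that
$$P[Q>8(d+x)\,|\,\mathcal D]\le e^{-x}\qquad\big(0\le x\le1/(64\tau)\big).$$

*Combining components.* By a union bound, except with probability
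$$\sum_i3r_ie^{-1/(64\tau_i)}\le\delta/2,$$
every component satisfies $\mathcal E_i$, $T_i\le1$ and $Q_i/8-r_i\le1/(64\tau_i)$.

Let $U_i=\min\{(Q_i/8-r_i)_+,\,1/(64\tau_i)\}$ on $\mathcal E_i$, and $U_i=0$ otherwise. Then $P[U_i>x]\le e^{-x}$ for all $x\ge0$, so $\mathbf Ee^{U_i/2}\le2$. Convexity gives $\mathbf E\exp\big(\sum_iU_i/(2|\mathcal A|)\big)\le2$. Hence $\sum_iU_i\le2|\mathcal A|\log(8/\delta)$ except with probability $\delta/4$.

Finally, Markov's inequality gives $\sum_i\mathbf 1_{\mathcal E_i}R_i'\le72Mr$ except with probability $\delta/4$. When all these bounds hold,
$$\sum_iQ_i\le8Mr+48|\mathcal A|L,\qquad\sum_iR_i/\tau_i\le25L\sum_iQ_i+72Mr.$$
Since $\kappa Mr=Mr+|\mathcal A|L$, the lemma follows. ∎

### 7.3 Parameter Estimation with MLE and MCLE

Throughout this subsection we work on the event of Lemma 7.2.

**Proof of Theorems 4.1 and 4.4.** By (5), $F_i$ tends to infinity with $\|u\|$, so it has a minimizer. Every minimizer $\hat u_i$ satisfies
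$$\Phi_{\sqrt{\tau_i}}(\|\hat u_i-u_{0,i}\|_{H_i})\le16(64R_i+3).$$
Using (3) and $R_i\le Q_i/16$, we get $\|\hat u_i\|_{H_i}\le K(\sqrt{Q_i+1}+\sqrt{\tau_i}R_i)$. Since $H_i\succeq(r_i/\tau_i)I$,
$$\|\hat u_i\|_2\le K\left[\sqrt{\frac{Q_i+1}{Cn}}+\frac{\tau_iR_i}{\sqrt{r_i}}\right].$$
For a single component, this and Lemma 7.2 prove Theorem 4.1.

For the disjoint estimator, put $\alpha_i^2=\sum_{t\in S_i}M_t^{-2}$. Then $\sum_i\alpha_i^2=\sum_tM_t^{-1}\le\nu r/M$ and $\alpha_i\le\nu\sqrt{r_i}/M$. By Cauchy–Schwarz,
$$\begin{aligned}\|\hat\theta-\theta^*\|_1&\le\sum_i\alpha_i\|\hat u_i\|_2\\&\le K\left[\sqrt{\frac{\nu r}{MCn}\sum_i(Q_i+1)}+\frac\nu M\Big(\frac{2s}{Cn}\Big)^2\sum_i\frac{R_i}{\tau_i}\right].\end{aligned}$$
Lemma 7.2 now gives Theorem 4.4. ∎

**Proof of Theorem 4.2.** For $u\in\mathbb R^r$, put $x_i=\|u_{S_i}\|_2$ and $z=\|u\|_1/r$. By (6) and $H_i\succeq(nC_i/2)I$,
$$\sum_iF_i(u_{S_i})\ge\frac n{64}\Gamma-K\kappa Mr,\qquad\Gamma=\sum_i\frac{C_ix_i^2}{2+\sqrt s\,x_i}.\tag{10}$$

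To bound $\Gamma$ from below, let $\alpha_i^2=\sum_{t\in S_i}\rho_t^{-2}$ and $B=\sum_iC_i\alpha_ix_i$. Then
$$\|u\|_1=\sum_iC_i\sum_{t\in S_i}\frac{|u_t|}{\rho_t}\le B,\qquad\sum_iC_i\alpha_i^2=\sum_t\frac1{\rho_t}\le\frac r\rho,\qquad\alpha_i\le\frac{\sqrt s}\rho.$$
Cauchy–Schwarz gives
$$B^2\le\Gamma\sum_iC_i\alpha_i^2(2+\sqrt s\,x_i)\le\Gamma\,\frac{2r+sB}\rho.$$
Therefore $\Gamma\ge\rho r\,\Phi_s(B/r)\ge\rho r\,\Phi_s(z)$.

Moving from $\theta^*$ to $\theta^*+u$ lowers the regularizer by at most $\lambda rz$. If $z>512\lambda/\rho$, then
$$\lambda z=\lambda(2/z+s)\Phi_s(z)\le\tfrac3{256}\rho\,\Phi_s(z).$$
For such $u$, (10) shows that the objective exceeds its value at $\theta^*$ by at least
$$\frac{\rho r}{256}\Phi_s(z)-\frac{K\kappa Mr}n.$$
Thus a minimizer exists, and every minimizer has $z\le512\lambda/\rho$ or $\Phi_s(z)\le K\kappa/(\bar\rho n)$. The second inequality in (3) completes the proof. ∎

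### 7.4 Lower Bounds for All Estimators

The following conventions apply to all four constructions. A *spin* is a variable with values $\pm1$. Our features take values in $[-3,3]$. Dividing them by 6 restores the normalization, divides Hessians by 36, and multiplies parameter errors by 6.

The input contains an independent Bernoulli switch with mean $\pi=324C$, which multiplies all features. Samples with the switch off do not affect the loss. We describe each model with the switch on and check that its component Hessians are then at least $I/9$. This ensures $C_i\ge C$ after rescaling. Let $N=\pi n$, and let $n'$ be the number of *active* samples, those with the switch on.

Let $d$ be the power of two in $(s/8,s/4]$, and let $h_1,\dots,h_d\in\{\pm1\}^d$ be orthogonal. Then $\frac1d\sum_kh_kh_k^T=I$. For a block $\theta$ of $d$ parameters, the numbers $\vartheta_k=h_k^T\theta$ form a coordinate system, and $|\vartheta_k|\le\|\theta\|_1$.

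Three of the constructions specify a *gadget*. We take as many independent copies as fit within $r$ parameters, so the copies use at least $r/2$ of them. Each remaining parameter is the field of an isolated spin, with target 0 and its own component.

**Proof of Theorem 5.1(a).** For small $c_0$, one of the following cases holds.

*Case 1: $N\le\eta^{-2}/1600$.* Take $r$ isolated spins, each its own component, with independent uniformly random targets $\theta_t^*=\pm8\eta$. The Hessians equal $\operatorname{sech}^2(8\eta)\ge1/9$.

Changing one sign changes the law of the data by at most $2N(8\eta)^2$ in KL divergence. By Pinsker's inequality, the change in total variation is at most $1/5$. Any estimator therefore gets an expected fraction of at least $2/5$ of the signs wrong. The fraction exceeds $1/8$ with probability at least $(2/5-1/8)/(7/8)>1/4$, and in that case the error exceeds $\eta r$.

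*Case 2: $N\le(d/40)\log r$.* The gadget has one output $V\in[0,1]$, an input $X$ uniform on $\{1,\dots,d\}$, and feature vector $h_X\chi(V)$. Here $\chi$ equals $+1$ and $-1$ on two disjoint intervals of length $1/(2+e^r)$, and is 0 elsewhere.

Choose the targets $\vartheta_k^*=\pm r$ independently and uniformly. Given $X=k$, the values $0$ and $\operatorname{sign}\vartheta_k^*$ of $\chi$ each have probability at least $1/3$. The Hessian is therefore at least $I/9$.

With probability at least $0.9$ we have $n'\le10N$. Condition on such an $n'$. There are at least $r/2$ pairs of a gadget and an index $k$. Each is absent from the active samples with probability $(1-1/d)^{n'}\ge r^{-1/2}$, and these events are pairwise nonpositively correlated. By Chebyshev's inequality, some pair is absent with probability at least $1-2/\sqrt r\ge0.9$.

Given the data and all other signs, the sign of an absent pair is uniform. Its two values give targets at $L_1$ distance $2r$, so no estimate is within $\eta r$ of both. The failure probability is at least $0.9^2/2>1/4$.

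In both cases the bound holds on average over targets, and hence for some fixed target. The components are independent given the input, so when $s=r$ they can be merged into one without lowering the least eigenvalue. ∎

### 7.5 Lower Bounds for Composite Likelihood

For parts (b) and (c), we may assume that neither case above holds. Both hypotheses imply $N\le324c_0s/\eta$. Combined with $N>\eta^{-2}/1600$, this gives $N\le Kc_0^2d^2$. We also have $N>(d/40)\log r$.

By taking $c_0$ small, we can thus make $d$, $N/d$ and $d^2/N$ exceed any given constant. In particular, $N/2\le n'\le2N$ with probability at least $0.99$. We condition on such an $n'$, and sums over $j$ run over active samples.

**Proof of Theorem 5.1(b).** Put $a=6400N/d^2\le1$. The gadget is one component with two spins $Y_1,Y_2$, an input $X$ uniform on $\{1,\dots,d\}$, target 0, and features
$$\phi=\begin{cases}h_k(Y_1+Y_2)+a\,h_dY_1Y_2&\text{if }X=k<d,\\h_dY_1&\text{if }X=d.\end{cases}$$
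At the target, $Y_1+Y_2$ and $Y_1Y_2$ are uncorrelated, so the Hessian is at least $I$. Gadgets share no parameters, so joint MCLE, disjoint MCLE and MLE coincide.

Let $n_k$ count the samples with $X=k$. For $k<d$ with $n_k>0$, let $\bar y_k$ be the average of their $2n_k$ spins. Set
$$U=\sum_{k<d,\ n_k>0}n_k\bar y_k^2,\qquad U'=\sum_{j:X^{(j)}<d}Y_1^{(j)}Y_2^{(j)}.$$

Suppose a minimizer exists, since otherwise the estimator fails. Stationarity in $\vartheta_k$ says that both spins have fitted mean $\bar y_k$ given $X=k$. Their fitted covariance is
$$\operatorname{Var}(Y_1)\,\frac{\tanh(\hat\vartheta_k+a\hat\vartheta_d)-\tanh(\hat\vartheta_k-a\hat\vartheta_d)}2,$$
which has magnitude at most $a|\hat\vartheta_d|$. The fitted mean of $Y_1Y_2$ is therefore within $a|\hat\vartheta_d|$ of $\bar y_k^2$.

In the stationarity equation for $\vartheta_d$, the samples with $X=d$ contribute at most $2n_d$ in magnitude. Dividing that equation by $a$ gives
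$$n'a|\hat\vartheta_d|\ge U-|U'|-2n_d/a.\tag{11}$$

We bound the three terms in turn.

- The expected number of indices with $n_k=0$ is at most $de^{-n'/d}$. With probability close to 1, $U$ therefore has at least $d/2$ terms. Given the inputs, these are independent, with mean $1/2$ and variance at most $1/2$. So $U\ge d/8$ with probability close to 1.
- $U'$ is centered with variance at most $2N$, so $|U'|\le d/32$ with probability close to 1.
- With probability at least $0.98$, we have $n_d\le100N/d$, and then $2n_d/a\le d/32$.

By (11), each gadget has probability at least $0.9$ of forcing $|\hat\vartheta_d|\ge d/(32Na)\gtrsim d^3/N^2$. With probability at least $0.8$, this happens in at least half of the gadgets. There are at least $r/(2d)$ gadgets, so in that case
$$\|\hat\theta-\theta^*\|_1\gtrsim rd^2/N^2.$$
Since $N\le324c_0s/\sqrt\eta$, the error exceeds $\eta r$ for small $c_0$. ∎

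**Proof of Theorem 5.1(c).** Put $p=d-1$, which is odd, and $a=30\sqrt N/d\le1$. The construction has a parameter $B$, which we choose last. Terms written $o(1)$ vanish as $B\to\infty$ with $n,r,s,C$ fixed.

*The gadget.* There are $p$ row components and $d$ column components. Row $k$ contains spins $Y_{k1},\dots,Y_{kd}$ and a variable $V_{kl}\in[0,1]$ for each other row $l$. Column $i$ contains spins $Y'_{1i},\dots,Y'_{pi},Z_i,Z_i'$. The inputs $X_1,\dots,X_d$ are independent and uniform on $\{1,\dots,d\}$. Let $\chi$ be the indicator of $[0,1/(1+e^{B^2})]$.

| Parameter | Feature | Target |
|---|---|---|
| $\theta_{ki}$ | $Y_{ki}+Y'_{ki}+Z_i$ | $0$ |
| $\theta'_i\in\mathbb R^d$ | $h_{X_i}Z'_i-a\,h_dZ_i$ | $0$ |
| $J_{kl}$, for $k<l$ | $\chi(V_{kl})+\chi(V_{lk})-\frac1{Bd}\sum_iY_{ki}Y_{li}$ | $B^2$ |

Each feature meets at most two components. Each component has at most $2d\le s$ parameters, and the gadget has at most $3d^2\le r$.

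At the target, the spins $Y',Z,Z'$ and the bits $\chi(V_{kl})$ are uniform and independent of everything else. The vectors $(Y_{ki})_k$ are independent over $i$, with weights $\exp(-Bm_i^2/(2d))$, where $m_i=\sum_kY_{ki}$. As $B\to\infty$, each of these vectors becomes uniform on $\{m_i=\pm1\}$.

In this limit, $Y_{ki}$ has conditional variance 1 when $\sum_{l\ne k}Y_{li}=0$, and 0 otherwise. The row Hessians thus converge to diagonal matrices with entries $(p+1)/(2p)$ and $1/4$. The column Hessians are at least $I$, from the contributions of $Y'$ and $Z'$ alone. So the problem belongs to $\mathcal P(r,s,C)$ for large $B$.

At a cost of $o(1)$ in probability, we may assume that the sampled spins follow the limiting law.

*Stationarity equations.* Suppose a minimizer has $\|\hat\theta-\theta^*\|_1\le r$, since otherwise the estimator fails. Fix a column and drop its index $i$. Under the fitted parameters, the conditional mean of $Y_k$ is
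$$\tanh\Big(\hat\theta_k-\frac Bd(m-Y_k)+O(r/B)\Big).$$
This equals $\tanh\hat\theta_k+o(1)$ if $Y_k=m$, and $Y_k+o(1)$ if $Y_k=-m$. Both estimates are uniform over the minimizers under consideration.

Define
$$\beta=h_d^T\hat\theta',\qquad\gamma=\sum_k\hat\theta_k-a\beta,\qquad\mu=\sum_j(Z^{(j)}-\tanh\gamma),$$
$$G=\sum_jm^{(j)},\qquad\zeta_k=\sum_j\big(\tfrac12Y_k^{(j)}+Y_k'^{(j)}\big).$$
Let $n_0$ count the samples with $X=d$, and for $1\le k\le p$ let $n_k$ count those with $Y_k=m$. Stationarity in the coordinate $h_d^T\theta'$ gives
$$a|\mu|\le2n_0.\tag{12}$$
Since $m\mathbf 1\{Y_k=m\}=(m+Y_k)/2$, stationarity in $\theta_k$ gives
$$(n'+n_k)\tanh\hat\theta_k=G/2+\varepsilon_k,\qquad\varepsilon_k=\zeta_k+\mu+o(1).\tag{13}$$

*Bad columns.* Call the column *bad* if
$$48\sqrt{n'}\le G\le96\sqrt{n'},\qquad n_0\le\frac{10n'}d,\qquad\Big|\sum_jZ^{(j)}\Big|\le4\sqrt{n'},\qquad\sum_k\zeta_k^2\le16pn'.$$
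The $m^{(j)}$ are independent uniform signs. By the central limit theorem, the first condition has probability bounded below by a positive constant.

Condition on signs which satisfy it. Each $\zeta_k$ then has mean $G/(2p)$ and variance at most $5n'/4$, so its second moment is at most $2n'$ for large $p$. The other three conditions fail with probabilities at most $1/10$, $1/16$ and $1/8$. Each column is thus bad with probability at least some universal $c_1>0$, independently of the other columns.

*Error in a bad column.* By (12) and $n'\le2N$,
$$|\mu|\le\frac{20n'}{30\sqrt N}\le0.95\sqrt{n'}.$$
For large $B$ we therefore have $|\varepsilon_k|\le|\zeta_k|+\sqrt{n'}$. Since $n'/p$ is large, it follows that
$$\sum_k|\varepsilon_k|\le5p\sqrt{n'},\qquad\max_k|\varepsilon_k|\le5\sqrt{pn'}\le n'/2.$$

Now $n'\le n'+n_k\le2n'$. Also $\operatorname{artanh}x\ge x$ for $0\le x<1$, and $\operatorname{artanh}x\ge2x$ for $-\frac12\le x\le0$. Whatever the sign of its right-hand side, (13) therefore implies $\hat\theta_k\ge(G/4-2|\varepsilon_k|)/n'$. Summing over $k$,
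$$\sum_k\hat\theta_k\ge\frac{12p-10p}{\sqrt{n'}}=\frac{2p}{\sqrt{n'}}.$$

The definition of $\mu$ gives $|\tanh\gamma|\le5/\sqrt{n'}$, so $|\gamma|\le10/\sqrt{n'}$. Hence $a\beta=\sum_k\hat\theta_k-\gamma\ge p/\sqrt{n'}$, and
$$\|\hat\theta'\|_1\ge\beta\ge\frac{pd}{30\sqrt{Nn'}}\ge\frac{d^2}{100N}.$$

*Total error.* There are at least $\max\{d,\,r/(6d)\}$ columns in all. By Chebyshev's inequality, a fraction of at least $c_1/2$ of them are bad with probability at least $0.9$. In that case
$$\|\hat\theta-\theta^*\|_1\gtrsim rd/N.$$
Since $N\le324c_0s/\eta$, the error exceeds $\eta r$ for small $c_0$. The failure probability is at least $0.99\cdot0.9-o(1)$, which exceeds $1/4$ for a sufficiently large finite $B$. ∎
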